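# A SHARP PHASE TRANSITION FOR STORAGE IN HIGHER-ORDER HOPFIELD NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many random patterns a fully connected Hopfield network of fixed order $p\ge3$ can store when its couplings are chosen optimally. Equivalently, it determines how many independent uniform points of $\{-1,1\}^d$ can be made strict local minima of one polynomial of degree at most $p$. As $d\to\infty$, the answer is asymptotic to $\alpha_\star(p)\,d^{p-1}/(p-1)!$, where $\alpha_\star(p)$ is given by a scalar Gaussian optimization. We find $\alpha_\star(3)\approx1.006$ and $\alpha_\star(p)\sim1/(2\log p)$ for large $p$. With probability tending to one, every bit of every pattern can be made stable below the threshold, while above it no nonconstant polynomial has all the patterns even as weak local minima. The same threshold governs existence of the maximum pseudolikelihood estimator when an order-$p$ Ising model is fitted to uniform data. We also find the limiting optimal margin at every load below the threshold.

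## 1 INTRODUCTION

An associative memory stores patterns as local minima of an energy function. The network of Hopfield (1982) has a quadratic energy. Higher-order networks, now often called dense associative memories (Krotov & Hopfield, 2016), use polynomials of degree $p\ge3$ and store many more patterns than they have neurons. We ask how many random patterns the best possible couplings can store. This is also a separation problem for logistic regression. The pseudolikelihood of an order-$p$ Ising model (Besag, 1975) consists of $d$ logistic regressions with shared coefficients, and storing the data amounts to separating all of them at once.

Classical results give the order of growth. Hebbian couplings store on the order of $d^{p-1}/\log d$ patterns exactly, and on the order of $d^{p-1}$ if errors are tolerated (Baldi & Venkatesh, 1987; Gardner, 1987; Newman, 1988). No choice of couplings exceeds order $d^{p-1}$ (Venkatesh & Baldi, 1991). If each neuron has its own coefficients, the problem splits into $d$ perceptrons, and calculations in the style of Cover (1965) and Gardner (1988) give two patterns per input (Kohring, 1990). Such networks generally have no energy function. An energy requires each coupling to be shared by $p$ neurons, and to our knowledge the capacity under this requirement has not been determined for any $p\ge3$.

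**Our contributions.** For every fixed $p\ge3$ and independent uniform binary patterns, we prove a sharp threshold for exact storage in the fully connected network (Theorem 2.3). It is also the threshold for existence of the maximum pseudolikelihood estimator, and it is unchanged when interactions of lower order are fitted. We determine the optimal margin at every subcritical load (Theorem 2.4). At capacity the network satisfies more than two constraints per parameter, and this ratio grows like $p/(2\log p)$ (Proposition 3.1).

Our starting point is the phase transition for multinomial logistic regression of Anonymous (2026). We borrow its plan: describe the threshold by a population correction of bounded second moment, build a separator below it and a dual certificate above it, and make both exact. That paper relies on Gaussian features, most of which are independent of the labels. Here the labels are the features. The constraint matrix has order $d^p$ rows and columns but is generated by only order $d^p$ random bits. We replace Gaussian conditioning by a calculus of polynomials indexed by graphs. We replace the repair step by two arguments: a fixed point with exponentially small high-degree terms, and a correction that alternates between fresh patterns and the main sample.

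Related work establishes existence thresholds for binary logistic regression (Candès & Sur, 2020) and exact asymptotics for convex problems with matrix variables (Asgari et al., 2025; Ghane et al., 2027), all under Gaussian designs. Gardner et al. (1989) studied symmetric pairwise couplings in strongly diluted networks by the replica method. Hillar et al. (2012) posed the capacity question for fully connected pairwise networks, a case we do not treat. Our graph polynomials follow Jones & Pesenti (2024); see also Gorini et al. (2026). The contraction of overlaps goes back to Bolthausen (2014), Lemma C.5 is a special case of the graph-matrix bounds of Ahn et al. (2016), and the use of fresh batches comes from the golfing scheme of Gross (2011).

## 2 MODEL AND PHASE TRANSITIONS

**Notation.** We write $x^S=\prod_{i\in S}x_i$ and $t_+=\max\{t,0\}$. The variable $Z$ is standard normal, with distribution function $\Phi$. "With high probability" means with probability tending to one as $d\to\infty$. Put
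$$N=\binom{d-1}{p-1},\qquad M=\binom dp=\frac{dN}{p}.$$

### 2.1 Higher-order Hopfield model

Let $\mathcal S$ be a family of subsets of $\{1,\dots,d\}$. Couplings $\theta\in\mathbb R^{\mathcal S}$ define the energy $E_\theta(x)=-\sum_S\theta_Sx^S$. For patterns $x_1,\dots,x_n\in\{-1,1\}^d$, set
$$h_{\mu i}(\theta)=\sum_{S\ni i}\theta_Sx_\mu^S .$$
Flipping bit $i$ of pattern $\mu$ raises the energy by $2h_{\mu i}(\theta)$. We say that $\theta$ *stores* the patterns if $h_{\mu i}(\theta)>0$ for all $\mu,i$. The negative log-pseudolikelihood of the model proportional to $e^{-E_\theta}$ is
$$L_n(\theta)=\sum_{\mu,i}\log\bigl(1+e^{-2h_{\mu i}(\theta)}\bigr).$$
The maximum pseudolikelihood estimator (MPLE) *exists* if $L_n$ attains its infimum.

**Assumption 2.1.** The order $p\ge3$ is fixed. The patterns are independent and uniform on $\{-1,1\}^d$. The family $\mathcal S$ contains every set of size $p$, and otherwise contains only sets of sizes $1,\dots,p-1$. As $d\to\infty$, $n/N\to\alpha\in(0,\infty)$.

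### 2.2 Phase transition for exact storage

**Proposition 2.2.** *If some $\theta$ stores the patterns, the MPLE does not exist. Suppose instead that $\theta\mapsto h(\theta)$ is injective and that there are weights $w_{\mu i}>0$ with $\sum w_{\mu i}h_{\mu i}(\theta)=0$ for every $\theta$. Then $h(\theta)\ge0$ implies $\theta=0$, and the MPLE exists and is unique.*

For $\gamma\ge0$, define
$$F_p(\gamma)=\min_{a\in\mathbb R}\Bigl\{\mathbb E(\gamma-a-Z)_+^2+\frac{a^2}{p-1}\Bigr\}.\tag{1}$$

**Theorem 2.3.** *Let $a_p$ be the unique solution of $a=(p-1)\mathbb E(Z-a)_+$, and set*
$$\boxed{\alpha_\star(p)=\frac1{pF_p(0)}=\frac1{p\,\Phi(-a_p)}.}\tag{2}$$
*Under Assumption 2.1, the following hold with high probability.*

1. *If $\alpha<\alpha_\star(p)$, some $\theta$ supported on sets of size $p$ stores the patterns, and the MPLE does not exist.*
2. *If $\alpha>\alpha_\star(p)$, then $h(\theta)\ge0$ implies $\theta=0$, and the MPLE exists and is unique.*

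The theorem says nothing about $\alpha=\alpha_\star(p)$.

### 2.3 Phase transition with a margin

Following Gardner (1988), normalize each neuron by $\sigma_i(\theta)=(\sum_{S\ni i}\theta_S^2)^{1/2}$. The optimal margin is
$$\gamma_n=\sup_{\theta:\ \min_i\sigma_i(\theta)>0}\ \min_{\mu,i}\frac{h_{\mu i}(\theta)}{\sigma_i(\theta)}.$$

**Theorem 2.4.** *Under Assumption 2.1 with $\alpha<\alpha_\star(p)$, the margin $\gamma_n$ converges in probability to the unique $\gamma>0$ satisfying $p\alpha F_p(\gamma)=1$.*

**Proof strategy.** We represent polynomials of the patterns by vectors in a Hilbert space. There the constraint matrix is an explicit operator, and entrywise products obey Wick's formula (Appendix C). A population witness yields a fixed point that can be truncated at degree of order $(\log\log d)^2$ (Appendix D). Below the threshold, the truncation error is small in every constraint simultaneously, which gives exact storage (Appendix E). Above it, the same construction gives positive weights that nearly satisfy Proposition 2.2. A small reserve of patterns removes the remaining error (Appendix F).

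## 3 INTERPRETING THE PHASE-TRANSITION THRESHOLD

### 3.1 Benchmarks

The number of constraints per parameter at capacity is $nd/M\to p\alpha_\star(p)$. Solving the scalar equation for $a_p$ gives these values.

| $p$ | $a_p$ | $\alpha_\star(p)$ | Constraints per parameter |
|---|---|---|---|
| 3 | 0.436 | 1.006 | 3.02 |
| 4 | 0.549 | 0.858 | 3.43 |
| 5 | 0.636 | 0.762 | 3.81 |
| 6 | 0.707 | 0.695 | 4.17 |

Thus a cubic energy stores about $0.503\,d^2$ random patterns.

**Proposition 3.1.** *For every $p\ge3$, $p\alpha_\star(p)>2$. As $p\to\infty$, $\alpha_\star(p)\sim1/(2\log p)$.*

### 3.2 Sharing couplings changes the threshold

Write $\kappa=1/(p\alpha)$ for the limiting number of parameters per constraint. Appendix B shows that $\kappa\ge F_p(\gamma)$ exactly when some correction $u=u(Z)$ satisfies
$$Z+u+(p-1)\mathbb Eu\ge\gamma,\qquad Q(u):=\mathbb Eu^2+(p-1)(\mathbb Eu)^2\le\kappa.\tag{3}$$
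Without the terms containing $p-1$, and at $\gamma=0$, this is the binary null case of the feasibility condition of Anonymous (2026). It gives Cover's value of two constraints per parameter. The new terms arise because a coupling adjusted to stabilize one bit of a pattern also helps $p-1$ other bits of that pattern.

The restriction $p\ge3$ enters Lemmas C.2, C.3 and F.2. At $p=2$, formula (2) would give about $1.28$, the value predicted for strongly diluted networks by Gardner et al. (1989). Simulations of fully connected pairwise networks instead suggest a value between $1.5$ and $1.7$ (Hillar et al., 2012).

## 4 DISCUSSION

We have found the capacity and optimal margin of fully connected binary networks of each fixed order $p\ge3$ on uniform patterns. Several questions remain. For neurons with more than two states, one expects the half-line in (3) to be replaced by the decision cones of multinomial regression. For data drawn from an Ising model with nonzero couplings, the threshold should depend on signal strength. Our results also do not cover growing $p$, the critical window, or basins of attraction.

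## REFERENCES

K. Ahn, D. Medarametla, and A. Potechin. Graph matrices: Norm bounds and applications. arXiv:1604.03423, 2016.

Anonymous. A sharp phase transition for MLE existence in multinomial logistic regression. Submission to ICLR 2027, 2026.

K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

P. Baldi and S. Venkatesh. Number of stable points for spin-glasses and neural networks of higher orders. *Phys. Rev. Lett.*, 58, 1987.

J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 33, 2005.

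E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 48, 2020.

T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14, 1965.

E. Gardner. Multiconnected neural network models. *J. Phys. A*, 20, 1987.

E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 21, 1988.

E. Gardner, H. Gutfreund, and I. Yekutieli. The phase space of interactions in neural networks with definite symmetry. *J. Phys. A*, 22, 1989.

R. Ghane, V. Malik, and B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434, 2027.

N. Gorini, C. Jones, D. Kunisky, and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

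D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57, 2011.

C. Hillar, J. Sohl-Dickstein, and K. Koepsell. Efficient and optimal binary Hopfield associative memory storage using minimum probability flow. arXiv:1204.2916, 2012.

J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci.*, 79, 1982.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.

G. Kohring. Neural networks with many-neuron interactions. *J. Physique*, 51, 1990.

D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

C. Newman. Memory capacity in neural network models: Rigorous lower bounds. *Neural Networks*, 1, 1988.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

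J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16, 2011.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

S. Venkatesh and P. Baldi. Programmed interactions in higher-order neural networks: Maximal capacity. *J. Complexity*, 7, 1991.

## A PROOF ROADMAP AND FINITE-SAMPLE FOUNDATIONS

Appendices B–D contain the shared tools. Appendices E and F treat the two sides of the threshold, and Appendix G completes the proofs. Constants $c,C>0$ may change between lines and depend on all fixed parameters, but not on $d$. We always take $d$ large. Matrix norms without subscripts are operator norms.

### A.1 Standard inequalities

1. **Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_{L^r}\le r^{k/2}\|f\|_{L^2}$ for $r\ge2$. By Minkowski's inequality this extends to Euclidean-valued $f$.
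2. **Moment inequality** (Boucheron et al., 2005). Let $D_ef$ be half the difference between $f$ and its value with sign $e$ flipped. For $r\ge2$, $\|f-\mathbb Ef\|_{L^r}\le C\sqrt r\,\|(\sum_e(D_ef)^2)^{1/2}\|_{L^r}$.
3. **Matrix Chernoff** (Tropp, 2012). Suppose independent positive-semidefinite $q\times q$ matrices have norms at most $B$, and their sum $H$ has mean $I$. Then $\mathbb P(\|H\|\ge t)\le q(e/t)^{t/B}$ for $t\ge e$.
4. **Matrix Freedman** (Tropp, 2011). Suppose a symmetric $q\times q$ martingale starts at zero, has increments of norm at most $B$, and has predictable quadratic variation of norm at most $v$. Its final norm exceeds $t$ with probability at most $2q\exp\{-t^2/(2v+2Bt/3)\}$.

We also use the following *maximal bound*, a consequence of Markov's inequality. If at most $d^{p+1}$ variables have $L^{\log d}$ norms at most $s$, their largest absolute value is at most $e^{p+2}s$ with high probability.

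### A.2 The constraint operator

Storage will use only sets of size $p$. The negative results for any $\mathcal S$ follow from those for the largest family. We therefore take $\mathcal S=\{S:1\le|S|\le p\}$ from now on.

Put $J_S=\sqrt{|S|/p}\,\theta_S$ and define $T_x:\mathbb R^{\mathcal S}\to\mathbb R^d$ by
$$(T_xJ)_i=\frac1{\sqrt N}\sum_{S\ni i}\sqrt{\frac p{|S|}}\,J_Sx^S,\qquad |J|_i^2:=\mathbb E_x(T_xJ)_i^2=\frac1N\sum_{S\ni i}\frac p{|S|}J_S^2 .$$
Thus $(T_{x_\mu}J)_i=h_{\mu i}(\theta)/\sqrt N$ and $|J|_i=\sigma_i(\theta)/\sqrt N$. The matrix $T_xT_x^\top$ has nonnegative entries and row sums $p+o(1)$. Hence
$$\mathbb E\,T_x^\top T_x=\frac pN I,\qquad\|T_x\|^2\le2p,\qquad\operatorname{tr}T_x^\top T_x\le2pd.\tag{4}$$

In Appendices C–F, fix $\alpha,\delta>0$ and put $\kappa=1/(p\alpha)$. We use independent batches of patterns. Batch $1$ has $n_1=\lfloor\alpha N\rfloor$ patterns, and each batch $b\ge2$ has $n_b=\lfloor\delta N/\log d\rfloor$. Let $T_b$ stack the matrices $T_x$ of batch $b$, and set
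$$\kappa_b=\frac N{pn_b},\qquad T_b^\sharp=\kappa_bT_b^\top,\qquad H_b=T_b^\sharp T_b .$$
Then $\kappa_1=\kappa+O(1/N)$, $\kappa_2\asymp\log d$, and $\mathbb EH_b=I$.

A *field array* is indexed by the pairs $(\mu,i)$ of one batch, and a *coupling array* is indexed by $\mathcal S$. Divide their Euclidean inner products by $n_bd$ and by $M$, respectively. Then $T_b^\sharp$ is the adjoint of $T_b$, and both have norm $\|H_b\|^{1/2}$. For a random array, $\|\cdot\|_{\rm ms}$ denotes the $L^2$ norm of its normalized length. Matrix Chernoff gives, for a suitable $\omega=C\log d$,
$$\mathbb P(\|H_1\|>\omega)\le d^{-1},\qquad\bigl\|\,\|H_b\|\,\bigr\|_{L^{\log d}}\le C(\log d)^2.\tag{5}$$

### A.3 Proof of the finite-sample criterion

*Proof of Proposition 2.2.* If $\theta$ stores the patterns, then $L_n(t\theta)\to0$ as $t\to\infty$, while $L_n>0$ everywhere. Under the second hypothesis, $h(\theta)\ge0$ forces $h(\theta)=0$ and hence $\theta=0$. By compactness, $\max_{\mu,i}(-h_{\mu i}(\theta))$ is then at least a positive multiple of $\|\theta\|$, so $L_n$ is coercive. Injectivity makes it strictly convex. □

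## B POPULATION FEASIBILITY AND CHARACTERIZATION OF THE BOUNDARY

The objective in (1) is strictly convex and coercive in $a$. Its minimizer is characterized by $a=(p-1)\mathbb Eu_\gamma$, where $u_\gamma(z)=(\gamma-a-z)_+$. Here and below, functions inside expectations are evaluated at $Z$. Gaussian integration by parts gives $\mathbb Eu_\gamma^2=(\gamma-a)\mathbb Eu_\gamma+\Phi(\gamma-a)$. Therefore
$$F_p(\gamma)=Q(u_\gamma)=\Phi(\gamma-a)+\gamma\,\mathbb Eu_\gamma,\qquad\mathbb E(u_\gamma')^2=-\mathbb Eu_\gamma'=\Phi(\gamma-a).\tag{6}$$
This proves the equality in (2). From (1), $F_p$ is continuous, strictly increasing and unbounded.

The function $u_\gamma$ satisfies the first inequality in (3). Any other $u$ satisfying it has $Q(u)\ge F_p(\gamma)$, as one sees by taking $a=(p-1)\mathbb Eu$ in (1). This proves the characterization in Section 3.2.

Call a polynomial $\lambda$ *admissible* if $Q(\lambda)=1$ and $\mathbb E(\lambda')^2<1$.

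**Lemma B.1 (Polynomial witnesses).**

(a) *If $\gamma\ge0$ and $\kappa>F_p(\gamma)$, some admissible $\lambda$ satisfies $\inf_z\{z+\sqrt\kappa\,(\lambda(z)+(p-1)\mathbb E\lambda)\}>\gamma$.*

(b) *If $0<\kappa<F_p(0)$, some admissible $\lambda$ satisfies $\inf\lambda>0$ and $\mathbb E\lambda'=-\sqrt\kappa$.*

(c) *If $\kappa=F_p(\gamma)$ and $0<\gamma<\gamma'$, some admissible $\lambda\ge0$ satisfies $|\mathbb E\lambda'+\sqrt\kappa|<\gamma'\,\mathbb E\lambda$.*

*Proof.* Every nonnegative Lipschitz function $v$ is a limit of nonnegative polynomials in the Gaussian Sobolev space $W^{1,2}$. Indeed, polynomials are dense in $W^{1,4}$, so we may approximate $\sqrt{v+t}$ there, square, and let $t\downarrow0$. The quantities $Q(u)$, $\mathbb Eu$, $\mathbb Eu'$ and $\mathbb E(u')^2$ are continuous on $W^{1,2}$. All limits below are along such approximations.

(a) Let $v\ge0$ approximate $(z+a-\gamma)_+$, so that $u=v-(z+a-\gamma)$ approximates $u_\gamma$. Let $s$ be the positive root of $Q(u+s)=\kappa$. It has a positive limit, because $Q(u_\gamma)<\kappa$. Put $\lambda=(u+s)/\sqrt\kappa$. By (6), $\mathbb E(\lambda')^2\to\Phi(\gamma-a)/\kappa<1$. The expression inside the infimum equals $v(z)+\gamma+ps+(p-1)\mathbb Eu-a$, and $(p-1)\mathbb Eu-a\to0$.

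(b) Let $u\ge0$ approximate $u_0$, and let $s$ be the positive root of $Q(u+s)=(\mathbb Eu')^2/\kappa$. The right side tends to $F_p(0)^2/\kappa>Q(u_0)$, so this root exists. Put $\lambda=\sqrt\kappa\,(u+s)/|\mathbb Eu'|$. Then $\mathbb E(\lambda')^2\to\kappa/F_p(0)<1$.

(c) Let $u\ge0$ approximate $u_\gamma$, and put $\lambda=u/\sqrt{Q(u)}$. By (6), $\mathbb E(\lambda')^2\to\Phi(\gamma-a)/\kappa<1$ and $(\mathbb E\lambda'+\sqrt\kappa)/\mathbb E\lambda\to\gamma$. □

*Proof of Proposition 3.1.* Since $a_p>0$, we have $\Phi(-a_p)<1/2$. The defining equation forces $a_p\to\infty$ as $p\to\infty$. Mills' ratio gives $\mathbb E(Z-a)_+\sim\Phi(-a)/a$, so $p\Phi(-a_p)\sim a_p^2$. Taking logarithms yields $a_p^2\sim2\log p$. □

## C A CALCULUS OF DIAGRAMS

### C.1 Diagrams and their Hilbert spaces

A *diagram* is a simple bipartite graph on *neuron vertices* and *pattern vertices*. Each pattern vertex has a color $b\in\{1,2\}$, which specifies its batch. A *field diagram* has one pattern root and one neuron root. A *coupling diagram* has an unordered set of $p$ neuron roots. A *branch* is a coupling diagram with one marked root. We use only the diagrams generated by the following two operations.

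- **Gluing.** Take $k\ge0$ disjoint branches and merge their marked roots into a single neuron root, which is a new vertex if $k=0$. Add a pattern root of either color. Join it to the $k(p-1)$ unmarked roots, which cease to be roots. Join it also to the neuron root if $k$ is odd. The result is a field diagram. For $k=0$ it has no edges and is denoted by $1$.
- **Extension.** Given a field diagram $\varphi$, attach $p-1$ new neuron leaves to its pattern root, and toggle the edge between its two roots. The old pattern root becomes a nonroot vertex, called the *hub*. The new leaves and the old neuron root are the roots of a coupling diagram $\varphi^+$.

For example, $1^+$ is a star with $p$ leaves. The *size* of a diagram is its number of nonroot pattern vertices. Size adds under gluing and increases by one under extension. A diagram of size at most $\ell$, where $\ell\ge1$, has at most $C\ell$ vertices and edges. There are at most $(C\ell)^{C\ell}$ such diagrams.

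**Lemma C.1.** *A coupling diagram is connected and stays connected when any one root is deleted.*

*Proof.* Induct on size. Delete from $\varphi^+$ the old neuron root. Each branch of $\varphi$ remains connected and is joined to the hub, so the result is connected. The deleted vertex had a neighbor: the hub if $k=0$, and a vertex of each branch otherwise. Thus $\varphi^+$ is connected. Its other roots are leaves. □

Identify isomorphic diagrams, where isomorphisms preserve vertex types, colors and the root set. Define the inner product of two diagrams to be the number of isomorphisms between them. Completing the formal linear spans gives Hilbert spaces $\mathcal J$, for coupling diagrams, and $\mathcal H_b$, for field diagrams with root color $b$. Let $\mathcal G_b\subset\mathcal H_b$ be the closed span of the one-branch diagrams.

Write $\tau^\rho$ for the one-branch diagram obtained by marking root $\rho$ of $\tau$. Define $U_b:\mathcal J\to\mathcal G_b$ and $W_b:\mathcal H_b\to\mathcal J$ by
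$$U_b\tau=\frac1{\sqrt p}\sum_\rho\tau^\rho,\qquad W_b\varphi=\frac{\varphi^+}{\sqrt{(p-1)!}}.$$

**Lemma C.2.**

(a) *The space $\mathcal H_b$ is isometric to the $L^2$ space of an isonormal Gaussian process indexed by $\mathcal G_b$. The diagram with branches $\beta_1,\dots,\beta_k$ corresponds to the Wick product ${:}\beta_1\cdots\beta_k{:}$.*

(b) *The map $U_b$ is an isometry. Its adjoint sends $\tau^\rho$ to $\tau/\sqrt p$ and kills diagrams with $k\ne1$ branches.*

(c) *We have $W_1^*W_2=0$ and $W_b^*W_b=I+(p-1)\mathsf E$, where $\mathsf E$ is the projection onto $1$.*

*Proof.* (a) By Lemma C.1, the components left after deleting the roots of a field diagram correspond to its branches. Isomorphisms permute these components. The inner product is therefore zero for different numbers of branches, and otherwise is the permanent of $(\langle\beta_j,\beta'_l\rangle)_{j,l}$. This is the inner product of Wick products (Janson, 1997, Chapter 3).

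(b) Each isomorphism $\tau'\to\tau$ sends exactly one root to $\rho$. Hence $\langle U_b\tau',\tau^\rho\rangle=\langle\tau',\tau\rangle/\sqrt p$, which gives both assertions.

(c) Suppose $\varphi\ne1$. The old neuron root of $\varphi^+$ has a neighbor other than the hub. Since $p\ge3$, any $p-1$ roots include a new leaf. Thus the new leaves are the only $p-1$ roots that are leaves with a common neighbor. Every isomorphism preserves this set and the hub, so $\langle\varphi^+,\psi^+\rangle=(p-1)!\,\langle\varphi,\psi\rangle$. The star has $p!$ automorphisms. Hubs of different colors cannot be matched. □

By (a), a unit vector $\zeta\in\mathcal G_b$ is a standard normal variable, and $\lambda(\zeta)\in\mathcal H_b$ is defined for every polynomial $\lambda$. Put
$$\mathsf T_1=U_1+\sqrt\kappa\,W_1^*,\qquad\mathsf T_2=U_2+\sqrt{\kappa_2}\,W_2^* .$$
We have $\mathsf EU_1=0$ and $\|(I-\mathsf E)W_1^*\|\le1$. Consequently
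$$(1-\sqrt\kappa)\|y\|\le\|\mathsf T_1y\|\le(1+\sqrt{p\kappa})\|y\|.\tag{7}$$

### C.2 Evaluation on the patterns

A *labeling* injectively assigns neurons to neuron vertices, and patterns of the appropriate batch to pattern vertices. Its *monomial* is the product of $x_{\mu i}$ over the edges. Let $n_v\in\{d,n_1,n_2\}$ be the number of labels available to vertex $v$. Define
$$\operatorname{ev}(\varphi)_{\mu i}=\prod_{v\text{ nonroot}}n_v^{-1/2}\sum\text{monomials},\qquad\operatorname{ev}(\tau)_S=\frac1{\sqrt{p!}}\prod_{v\text{ nonroot}}n_v^{-1/2}\sum\text{monomials}.$$
The sums run over labelings that send the roots to $(\mu,i)$, or onto $S$. Set $\operatorname{ev}(\tau)_S=0$ if $|S|<p$, and extend linearly to finite combinations. For a given entry, two labelings have the same monomial exactly when they differ by an isomorphism. Hence
$$\|\operatorname{ev}(y)\|_{\rm ms}\le\|y\|.\tag{8}$$

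We need one estimate for general bipartite graphs. Fix the labels of some vertices, and sum the monomials over labelings of the remaining $t$ *free* vertices. Equal monomials use the same set of labels on the nonisolated free vertices. The sum therefore has second moment at most
$$t!\prod_{v\text{ free}}n_v\prod_{v\text{ free and isolated}}n_v.\tag{9}$$

Let $1\le\ell\le(\log d)^{2/3}$, so that $(\log d)^{C\ell}=d^{o(1)}$. A vector is *$\ell$-bounded* if it involves only diagrams of size at most $C\ell$ and has norm at most $(\log d)^{C\ell}$. The sum of the absolute values of its coefficients then obeys a bound of the same form. For arrays, write $Y\approx_\ell Y'$ if the entries of $Y-Y'$ are polynomials of degree at most $C\ell$ and
$$\|Y-Y'\|_{\rm ms}\le(\log d)^{C\ell}d^{-1/2}.$$

Every array below is equivariant under permutations of the neurons and of the patterns within a batch. The entries of a field array thus have a common law. For field arrays, hypercontractivity and the maximal bound show that $Y\approx_\ell Y'$ implies $\|Y-Y'\|_\infty\le d^{-1/3}$ with high probability.

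**Lemma C.3 (Transfer).** *For $\ell$-bounded $y\in\mathcal J$, $\Lambda\in\mathcal H_b$, $\zeta\in\mathcal G_b$ and a fixed polynomial $\lambda$, applied entrywise,*
$$T_b\operatorname{ev}(y)\approx_\ell\operatorname{ev}(\mathsf T_by),\qquad T_b^\sharp\operatorname{ev}(\Lambda)\approx_\ell\operatorname{ev}(\mathsf T_b^*\Lambda),\qquad\lambda(\operatorname{ev}\zeta)\approx_\ell\operatorname{ev}(\lambda(\zeta)).$$
*The first two rules extend to polynomials in these operators of degree at most $C\ell$ whose coefficients have absolute sum at most $(\log d)^{C\ell}$. Such operator polynomials also preserve $\approx_\ell$.*

*Proof.* It suffices to consider single diagrams. We use $N=(1+O(1/d))d^{p-1}/(p-1)!$ and $\kappa_1=\kappa+O(1/N)$. Summing over isolated vertices contributes $(1+O(\ell^2/d))\prod n_v$. These relative errors are allowed by $\approx_\ell$. In the size estimates below we omit factors $(\log d)^{C\ell}$.

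*The operator $T_b$.* Consider $N^{-1/2}\sum_{S\ni i}x_\mu^S\operatorname{ev}(\tau)_S$. One root $\rho$ has label $i$, and the other $p-1$ roots are free. The labelings that avoid $\mu$ contribute
$$(N\,p!)^{-1/2}d^{(p-1)/2}\sum_\rho\operatorname{ev}(\tau^\rho)_{\mu i},$$
which is the term $U_b\tau$.

In the other labelings some pattern vertex $v$ has label $\mu$, and the factor $x_\mu^S$ toggles its edges to the roots. Among the free vertices, only the $p-1$ free roots can become isolated. If $j$ of them do, (9) bounds the contribution in $L^2$ by $n_b^{-1/2}d^{j/2}$. This is at most $d^{-1/2}$ unless $j=p-1$.

Write $\tau=\varphi^+$. By the proof of Lemma C.2(c), $j=p-1$ means that $v$ is the hub and $\rho$ is the old neuron root. The only exception is the star, where all $p$ choices of $\rho$ qualify. Each choice leaves the diagram $\varphi$ with coefficient
$$(N\,p!\,n_b)^{-1/2}d^{p-1}=(1+O(1/d))\sqrt{\kappa_b(p-1)!}.$$
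By Lemma C.2(c), the total is $\sqrt{\kappa_b}\,W_b^*\tau$.

*The operator $T_b^\sharp$.* For $|S|=p$, consider $\kappa_bN^{-1/2}\sum_\mu\sum_{i\in S}x_\mu^S\operatorname{ev}(\varphi)_{\mu i}$. The labelings that avoid $S\setminus\{i\}$ contribute
$$\kappa_b\sqrt{n_b/N}\,\frac{\sqrt{p!}}{(p-1)!}\operatorname{ev}(\varphi^+)_S=\sqrt{\kappa_b}\operatorname{ev}(W_b\varphi)_S .$$

In the other labelings, at least one nonroot neuron vertex has a fixed label in $S$. By (9), their contribution is at most $d^{-1/2}$ unless a free vertex becomes isolated. Only the pattern root can do so, and only if its neighbors are labeled exactly by $S$. Its degree is $k(p-1)+1$ for odd $k$ and $k(p-1)$ for even $k$. So this requires $k=1$, say $\varphi=\tau^\rho$. The contribution is then
$$\kappa_bn_bN^{-1/2}d^{-(p-1)/2}\sqrt{p!}\,\operatorname{ev}(\tau)_S=(1+O(1/d))\,p^{-1/2}\operatorname{ev}(\tau)_S,$$
which is the term $U_b^*\varphi$.

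If $1\le|S|<p$, the same degree formula shows that no free vertex becomes isolated. Each such entry has $L^2$ norm at most $(\log d)^{C\ell}$. There are only $O(M/d)$ of them, so they are absorbed by $\approx_\ell$.

*Products.* Multiply $\operatorname{ev}(\beta)_{\mu i}$ by $\operatorname{ev}(\varphi)_{\mu i}$, where $\beta$ has one branch and $\varphi$ has branches $\beta_1,\dots,\beta_k$. Group pairs of labelings according to which nonroot vertices share a label. Merge those vertices and cancel doubled edges. Only merged vertices can become isolated. By (9), each merged vertex that is not isolated costs a factor $n_v^{-1/2}\le d^{-1/2}$.

Suppose every merged vertex is isolated. Then the merged set is closed under taking nonroot neighbors in both diagrams. By Lemma C.1, either it is empty or the merging is an isomorphism from $\beta$ to one $\beta_j$. Thus
$$\operatorname{ev}(\beta)\operatorname{ev}(\varphi)\approx_\ell\operatorname{ev}({:}\beta\beta_1\cdots\beta_k{:})+\sum_j\langle\beta,\beta_j\rangle\operatorname{ev}\Bigl({:}\prod_{l\ne j}\beta_l{:}\Bigr).\tag{10}$$
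This is the multiplication rule for Wick products. Iterating it proves the third assertion. Products with error terms are bounded by Hölder's inequality and hypercontractivity.

*Operator polynomials.* By (5) and Hölder's inequality, the norm of a product of at most $C\ell$ operators is at most $(\log d)^{C\ell}$ in $L^4$. Hypercontractivity bounds the $L^4$ norm of an error array, so the product preserves $\approx_\ell$. Now telescope along each product, applying all remaining factors at once to each error. □

### C.3 Uniform estimates

**Lemma C.4 (Entrywise control).** *If $\zeta\in\mathcal G_b$ is $\ell$-bounded, then with high probability*
$$\|\operatorname{ev}\zeta\|_\infty\le C\sqrt{\ell\log d}\,\|\zeta\|+d^{-1/5}.$$

*Proof.* For a one-branch diagram, $f_\beta=x_{\mu i}\operatorname{ev}(\beta)_{\mu i}$ is homogeneous of some degree $1\le k_\beta\le C\ell$. The operator $\mathcal D=\sum_eD_e$ multiplies each multilinear monomial by its degree, and
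$$2\sum_eD_ef\,D_eg=f\,\mathcal Dg+g\,\mathcal Df-\mathcal D(fg).$$
By (10), $f_\beta f_{\beta'}$ is the sum of three terms: the constant $\langle\beta,\beta'\rangle$, a homogeneous polynomial of degree $k_\beta+k_{\beta'}$, and an error. The homogeneous term cancels in the displayed identity.

For the centered variable $f=x_{\mu i}\operatorname{ev}(\zeta)_{\mu i}$, we obtain $\sum_e(D_ef)^2\le C\ell\|\zeta\|^2+|r|$. Here $r$ has degree at most $C\ell$ and $L^2$ norm at most $d^{-1/2+o(1)}$. Hypercontractivity gives the same bound on $r$ in $L^{\log d}$. Apply the moment inequality and then the maximal bound. □

For a coupling array $J$ supported on $p$-sets and $1\le r\le p-1$, define the *flattening* $J_{(r)}$. Its rows are indexed by $r$-sets $I$ and its columns by $(p-r)$-sets $B$. Its entry is $J_{I\cup B}$ if $I\cap B=\varnothing$, and zero otherwise.

**Lemma C.5 (Flattenings).** *If $y\in\mathcal J$ is $\ell$-bounded, then with high probability $\|\operatorname{ev}(y)_{(r)}\|^2\le(\log d)^{C\ell}N$ for every $r$.*

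*Proof.* We bound the $L^{2k}$ norm with $k=\lceil\log d\rceil$. It suffices to treat one diagram, with $t$ vertices, and one split of its roots into ordered row and column roots. Assign each neuron and each pattern independently to a uniformly chosen vertex of the diagram. Let $Y$ be the matrix that keeps only labelings respecting this assignment. The original matrix is $t^t$ times the average of $Y$, so we may fix the assignment.

Expand $\mathbb E\operatorname{tr}(YY^\top)^k$ over labelings of $2k$ copies of the diagram, glued cyclically along their roots. A term survives only if every labeled edge is repeated. By the assignment, an edge can coincide only with its own copies. Each nonroot vertex therefore takes at most $k$ distinct labels. Each root has only $k$ copies, so the same holds for roots.

By Lemma C.1, a path of some length $s$ joins a row root to a column root. Its copies form a closed walk of length $2ks$ with every edge repeated. This walk visits at most $ks+1$ labels, which is $k-1$ fewer than the bound $k(s+1)$ just obtained. There are at most $(2k)^{2kt}$ patterns of equalities among labels, and $n_v\ge d$ for every $v$. After normalization,
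$$\mathbb E\operatorname{tr}(YY^\top)^k\le(2k)^{2kt}d^{\,kp-k+1}.$$
Take $2k$-th roots, sum over diagrams, and use Markov's inequality. □

**Lemma C.6 (Norms at each neuron).** *Let $y\in\mathcal J$ be $\ell$-bounded and use only color $1$. If $J$ depends only on batch $1$ and $J\approx_\ell\operatorname{ev}(y)$, then $\max_i\bigl||J|_i^2-\|y\|^2\bigr|\to0$ in probability.*

*Proof.* Since $\mathsf T_2y=U_2y$, Lemma C.3 gives $(T_2J)^2\approx_\ell\operatorname{ev}((U_2y)^2)$ entrywise. Average over batch $2$. The left side becomes $|J|_i^2$. On the right only the diagram $1$ survives, with coefficient $\|y\|^2$. Hypercontractivity and the maximal bound control the averaged errors. □

## D A FIXED POINT OF LOW DEGREE

Write $U=U_1$, $W=W_1$ and $D=\lceil(\log\log d)^2\rceil$.

**Proposition D.1.** *Let $\lambda$ be admissible. There are a fixed $\varepsilon>0$ and a unit vector $\zeta\in U\mathcal J$, using only color $1$ and diagrams of size at most $D$, with the following properties. Put*
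$$\Lambda=\lambda(\zeta),\qquad y=W\Lambda,\qquad\xi=Uy-\zeta\in\mathcal G_1 .$$
*These vectors are $D$-bounded, $\|y\|=1$, $\|\xi\|\le Ce^{-\varepsilon D}$, and*
$$\mathsf T_1y=\zeta+\sqrt\kappa\,\bigl(\lambda(\zeta)+(p-1)\mathbb E\lambda\bigr)+\xi,\tag{11}$$
$$\mathsf T_1^*\Lambda=(\mathbb E\lambda'+\sqrt\kappa)\,y-(\mathbb E\lambda')\,U^*\xi.\tag{12}$$

*Proof.* Let $\lambda_k$ be the coefficients of $\lambda$ in the orthonormal Hermite basis, and put
$$G(t)=p\lambda_0^2+\sum_{k\ge1}\lambda_k^2t^k .$$
Admissibility says that $G(1)=1$ and $G'(1)<1$. Define $\Theta(\zeta)=UW\lambda(\zeta)$ on the unit sphere of $\mathcal G_1$. Lemma C.2 gives
$$\langle\Theta(\zeta),\Theta(\zeta')\rangle=G(\langle\zeta,\zeta'\rangle).$$
Since $1-t^k\le k(1-t)$ on $[-1,1]$, the map $\Theta$ is a contraction of this sphere. Its iterates from $UW1/\sqrt p$ converge to a fixed point $\zeta_\infty\in U\mathcal J$.

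Let $B_\varepsilon$ multiply each diagram by $e^{\varepsilon\cdot\text{size}}$. Size adds under Wick products, is preserved by $U$, and increases by one under $W$. Hence, for unit vectors that are finite combinations of diagrams,
$$\|B_\varepsilon\Theta(\zeta)\|^2=e^{2\varepsilon}G(\|B_\varepsilon\zeta\|^2).$$
Choose $t_0>1$ with $G(t_0)<t_0$, and then $\varepsilon>0$ with $e^{2\varepsilon}G(t_0)\le t_0$. By induction every iterate has $\|B_\varepsilon\zeta\|^2\le t_0$, and by Fatou's lemma so does $\zeta_\infty$.

Let $\zeta$ be the normalized truncation of $\zeta_\infty$ to size at most $D$. Then $\|\zeta-\zeta_\infty\|\le Ce^{-\varepsilon D}$, and the contraction property bounds $\xi=\Theta(\zeta)-\zeta$. Identity (11) follows from Lemma C.2(c). The component of $\lambda(\zeta)$ in $\mathcal G_1$ is $(\mathbb E\lambda')\zeta$, and $U^*\zeta=y-U^*\xi$. This gives (12). □

The choice of $D$ makes $e^{-\varepsilon D}$ smaller than every fixed negative power of $\log d$.

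## E BELOW THE BOUNDARY: CONSTRUCTING THE COUPLINGS

**Proposition E.1.** *Suppose $\gamma\ge0$ and $\kappa>F_p(\gamma)$. With high probability, some $J$ supported on $p$-sets has $|J|_i>0$ and $(T_1J)_{\mu i}>\gamma|J|_i$ for all $\mu,i$.*

*Proof.* Take $\lambda$ from Lemma B.1(a), apply Proposition D.1, and put $J=\operatorname{ev}(y)$. Write $g(z)=z+\sqrt\kappa(\lambda(z)+(p-1)\mathbb E\lambda)$. By (11) and Lemma C.3,
$$T_1J\approx_Dg(\operatorname{ev}\zeta)+\operatorname{ev}\xi .$$
Every entry of the first term is at least $\inf g>\gamma$. By Lemma C.4, the second term tends to zero uniformly in probability, as does the error in $\approx_D$. Lemma C.6 gives $|J|_i\to1$ uniformly in $i$. □

## F ABOVE THE BOUNDARY: EXCLUDING STORAGE

Assume $\kappa<F_p(0)$, so in particular $\kappa<1/2$. Proposition D.1 will give positive weights whose image under $T_1^\sharp$ is small. We must cancel this residual exactly while changing every weight by $o(1)$. Batch $1$ can cancel most of a random residual, and each fresh batch makes the remaining residual random again.

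### F.1 The effect of a fresh batch

For $b\ge2$, put $A_b=I-H_b$ and $\Psi(B)=\mathbb E[A_bBA_b]$. This map preserves the semidefinite order. By independence of the patterns,
$$\Psi(B)=\frac{\kappa_2N}p\,\mathbb E_x\Bigl[\Bigl(T_x^\top T_x-\frac pNI\Bigr)B\Bigl(T_x^\top T_x-\frac pNI\Bigr)\Bigr].\tag{13}$$
In particular, $a^\top\Psi(JJ^\top)a=(\kappa_2N/p)\operatorname{Var}\langle T_xa,T_xJ\rangle$, so $J\mapsto\|\Psi(JJ^\top)\|^{1/2}$ is a seminorm.

**Lemma F.1.**

(a) *We have $\|\Psi(I)\|\le2p\kappa_2$, and $\|\Psi(B)\|\le C\kappa_2\operatorname{tr}(B)/N$ for $B\succeq0$.*

(b) *If $J$ is supported on $p$-sets, then $\|\Psi(JJ^\top)\|\le C\kappa_2N^{-1}\max_r\|J_{(r)}\|^2$.*

(c) *The map $\Psi$ preserves diagonal matrices, and for every $B$,*
$$\Psi(B)_{SS}=\frac{p\kappa_2}N\sum_{S'\ne S}\frac{|S\cap S'|^2}{|S||S'|}B_{S'S'}.$$

*Proof.* (a) The first bound follows from (4). For the second, it suffices to take $B=JJ^\top$. Hypercontractivity and (4) give $\mathbb E\|T_xa\|^2\|T_xJ\|^2\le CN^{-2}\|a\|^2\|J\|^2$.

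(b) Write $\tilde a_S=\sqrt{p/|S|}\,a_S$. Group the terms of $\langle T_xa,T_xJ\rangle$ by the intersection $I$ of the two interaction sets. The nonconstant part is
$$\frac1N\sum_{r=1}^{p-1}r\sum_{A,B}x^{A\cup B}\sum_{|I|=r}\tilde a_{I\cup A}J_{I\cup B},$$
where $I,A,B$ are pairwise disjoint. Each monomial arises from a bounded number of triples $(r,A,B)$. For fixed $r$, the inner sums are entries of a product of $J_{(r)}$ with a matrix of Frobenius norm at most $C\|a\|$. The variance is thus at most $CN^{-2}\|a\|^2\max_r\|J_{(r)}\|^2$.

(c) The centered matrix in (13) has zero diagonal. Its other entries are $pN^{-1}|S\cap S'|(|S||S'|)^{-1/2}x^Sx^{S'}$. Both claims follow from orthogonality of distinct monomials. □

### F.2 The effect of the main batch

Put $m=D^2$ and
$$R=(I+H_1)^{-1},\qquad K=R^m,\qquad P=\sum_{j=1}^mR^j .$$
Then $I-H_1P=K$, $\|K\|\le1$ and $\|P\|\le m$.

To apply Lemma C.3 we need polynomial approximations of these operators. Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k=\lceil2m\sqrt\omega\rceil$, and define the polynomial
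$$q(t)=\frac1{1+t}\Bigl(1-\frac{\mathrm{Ch}_k(1-2t/\omega)}{\mathrm{Ch}_k(1+2/\omega)}\Bigr).$$
Since $\mathrm{Ch}_k(1+2/\omega)\ge\frac12e^{k/\sqrt\omega}$, it is within $2e^{-2m}$ of $1/(1+t)$ on $[0,\omega]$. With $\tilde P=\sum_{j=1}^mq^j$, it follows that on this interval
$$\bigl|q(t)^m-(1+t)^{-m}\bigr|\le e^{-m},\qquad\Bigl|\tilde P(t)-\sum_{j=1}^m(1+t)^{-j}\Bigr|\le e^{-m}.\tag{14}$$
A polynomial of degree at most $k$ that is bounded by $2$ on $[0,1]$ has coefficients at most $C^k$. Also $km\le\bar\ell:=(\log d)^{2/3}$. So Lemma C.3 applies to $q^m$ and $\tilde P$ at level $\bar\ell$.

The next estimate plays the role that the tensor-Hall condition has in Anonymous (2026).

**Lemma F.2.** *There is $c>0$ such that $\|\Psi(K^2)\|\le\eta:=e^{-cm}$ with high probability.*

*Proof. The mean.* Flipping neuron $i$ in all patterns conjugates $K^2$ by the diagonal matrix with entries $-1$ for $S\ni i$ and $1$ otherwise. Hence $\mathbb EK^2$ is diagonal. Its entries are at most one, and by symmetry they have a common value $s^2$ on $p$-sets.

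Let $\tau$ be the star with hub color $2$, scaled to unit norm. Then $\operatorname{ev}(\tau)_S=n_2^{-1/2}\sum_\mu x_\mu^S$, summed over batch $2$. This array is independent of $K$ and has identity covariance on $p$-sets. Thus $s=\|K\operatorname{ev}(\tau)\|_{\rm ms}$. By (5), (14), Lemma C.3 and (8),
$$s\le\|q(\mathsf T_1^*\mathsf T_1)^m\tau\|+e^{-m}+d^{-1/3}\le\bigl(1+(1-\sqrt\kappa)^2\bigr)^{-m}+3e^{-m}.$$
The last step uses (7) and (14). Each set meets $O(N)$ sets of size $p$ and $O(N/d)$ smaller sets. Lemma F.1(c) therefore gives
$$\|\mathbb E\Psi(K^2)\|\le C\kappa_2(s^2+1/d).$$

*The fluctuation.* Let $R_\mu$ be the resolvent with the summand of pattern $\mu$ removed, and abbreviate $T=T_{x_\mu}$. Woodbury's identity gives $R=R_\mu-R_\mu T^\top B\,TR_\mu$ with $\|B\|\le1$. Expanding the power, $R^{2m}-R_\mu^{2m}$ is a sum of fewer than $4^m$ terms of the form
$$R_\mu^jT^\top B'TR_\mu^l,\qquad1\le j,l\le2m,\quad\|B'\|\le(2p)^{2m}.$$
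By Cauchy–Schwarz,
$$-Y_\mu\preceq R^{2m}-R_\mu^{2m}\preceq Y_\mu:=(4p)^{2m}\sum_{j=1}^{2m}R_\mu^jT^\top TR_\mu^j .$$
By (4), $\operatorname{tr}Y_\mu\le d^{1+o(1)}$. Also, the average of $Y_\mu$ over $x_\mu$ has norm at most $d^{o(1)}/N$.

Let $\mathbb E_\mu$ denote conditioning on the first $\mu$ patterns. Put
$$X_\mu=\mathbb E_\mu\Psi(R^{2m}-R_\mu^{2m}),\qquad\bar Y_\mu=\mathbb E_\mu\Psi(Y_\mu).$$
Lemma F.1(a) gives $\|\bar Y_\mu\|\le d^{1+o(1)}/N$ and $\|\mathbb E_{\mu-1}\bar Y_\mu\|\le d^{o(1)}/N$. Since $\pm X_\mu\preceq\bar Y_\mu$, we can write $X_\mu=\bar Y_\mu^{1/2}B''\bar Y_\mu^{1/2}$ with $\|B''\|\le1$. Hence $X_\mu^2\preceq\|\bar Y_\mu\|\,\bar Y_\mu$.

The Doob martingale of $\Psi(K^2)$ has increments $X_\mu-\mathbb E_{\mu-1}X_\mu$. Both these increments and the predictable quadratic variation therefore have norm at most $d^{1+o(1)}/N$. Because $p\ge3$, this is at most $d^{-1+o(1)}$. Matrix Freedman gives $\|\Psi(K^2)-\mathbb E\Psi(K^2)\|\le d^{-1/3}$ with high probability. Combining the two bounds proves the lemma. □

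On this event, Lemma F.1(c), applied to any $p$-set containing $i$, also gives
$$\frac1N\sum_{S\ni i}\frac p{|S|}(K^2)_{SS}\le\frac{p\eta}{\kappa_2}+\frac1N\le\eta\qquad\text{for every }i.\tag{15}$$

### F.3 Exact repair of the certificate

**Proposition F.3.** *Let $k=\lfloor\log d\rfloor$, and let $T$ stack $T_1,\dots,T_{k+1}$. There is $c_0>0$ such that, with high probability, $T$ is injective and some $w$ satisfies*
$$T^\top w=0,\qquad w_{\mu i}\ge c_0\ \text{ in batch }1,\qquad|w_{\mu i}|\le\frac1{\log d}\ \text{ in the other batches}.$$

*Proof. An approximate certificate.* Take $\lambda$ from Lemma B.1(b) and apply Proposition D.1. Let $w_0$ equal $\kappa_1\lambda(\operatorname{ev}\zeta)$ in batch $1$ and zero elsewhere. Its entries in batch $1$ are bounded below by a positive constant. By (12) and Lemma C.3,
$$e_0:=T^\top w_0\approx_D\operatorname{ev}(\Delta),\qquad\Delta=\sqrt\kappa\,U_1^*\xi,\qquad\|\Delta\|\le Ce^{-\varepsilon D}.$$
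By Markov's inequality and $M/d=N/p$, the squared Euclidean norm of $e_0-\operatorname{ev}(\Delta)$ is at most $(\log d)^{CD}N$ with high probability. Apply Lemma F.1(a) to this difference, and Lemmas F.1(b) and C.5 to $\operatorname{ev}(\Delta)$. With high probability,
$$\|\Psi(e_0e_0^\top)\|\le\Gamma:=(\log d)^{CD}=e^{o(m)},\qquad\|e_0\|\le d^p.\tag{16}$$
Let $\Omega$ be the event on which (16) holds, $\|\Psi(K^2)\|\le\eta$ and $\|H_1\|\le\omega$. It depends only on batch $1$.

*The iteration.* For $j=1,\dots,k$, put $z_j=A_{j+1}e_{j-1}$ and $e_j=Kz_j$. Then
$$e_{j-1}-e_j=T_{j+1}^\top(\kappa_2T_{j+1}e_{j-1})+T_1^\top(\kappa_1T_1Pz_j).\tag{17}$$
We call the two arrays in parentheses the *corrections of round $j$*. For an arbitrary initial vector, summing all corrections defines a linear map $V$ with
$$T^\top V=I-\Pi,\qquad\Pi=KA_{k+1}\cdots KA_2 .$$
We show that $\|Ve_0\|_\infty=o(1/\log d)$ with high probability.

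*Rounds $j\ge2$.* Condition on batch $1$ in $\Omega$, and write $\mathbb E'$ for the conditional expectation. Independence gives $\mathbb E'z_jz_j^\top=\Psi(K\,\mathbb E'[z_{j-1}z_{j-1}^\top]K)$. By (16) and induction,
$$\mathbb E'z_jz_j^\top\preceq\Gamma\eta^{j-1}I.\tag{18}$$
Each row of $T_1P$ has squared norm at most $2pm^2$. So each entry of $T_1Pz_j$ has conditional second moment at most $2pm^2\Gamma\eta^{j-1}$. By (15), each entry of $T_{j+1}Kz_{j-1}$ has conditional second moment at most $\Gamma\eta^{j-1}$.

These entries are polynomials of degree at most $2pj$ in the fresh patterns. By hypercontractivity, the total correction to any weight from rounds $j\ge2$ has conditional $L^{\log d}$ norm at most
$$C\kappa_2m\sqrt\Gamma\sum_{j\ge2}(\log d)^{pj}\eta^{(j-1)/2}\le\eta^{1/4}.$$
The maximal bound controls all weights simultaneously.

*Round one.* Here (18) is too weak, and we use diagrams. Since $\Delta$ has only color $1$, we have $T_2e_0\approx_D\operatorname{ev}(U_2\Delta)$. Lemma C.4 gives $\kappa_2\|T_2e_0\|_\infty=o(1/\log d)$ with high probability.

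For the other correction, first replace $P$ by $\tilde P(H_1)$. On $\Omega$, (14) and (18) bound the conditional second moment of each entry of $T_1(P-\tilde P(H_1))z_1$ by $2p\Gamma e^{-2m}$. These entries have degree at most $2p$ in batch $2$. They are therefore uniformly $o(1/\log d)$ with high probability.

Next, $(I-\mathsf T_2^*\mathsf T_2)\Delta=-\sqrt{\kappa_2}\,W_2U_2\Delta$. Lemma C.3 gives
$$T_1\tilde P(H_1)z_1\approx_{\bar\ell}\operatorname{ev}(\chi),\qquad\chi=-\sqrt{\kappa_2}\;\mathsf T_1\tilde P(\mathsf T_1^*\mathsf T_1)W_2U_2\Delta .$$
Let $\mathcal C$ be the span of the spaces $(W_1U_1)^jW_2\mathcal H_2$ for $j\ge0$. By Lemma C.2, $\mathsf T_1$ maps $\mathcal C$ into $U_1\mathcal C$, and $\mathsf T_1^*$ maps $U_1\mathcal C$ into $\mathcal C$. Hence $\chi\in U_1\mathcal C\subset\mathcal G_1$. By (7) and (14), $\|\chi\|\le Cm\sqrt{\kappa_2}\,e^{-\varepsilon D}$. Lemma C.4 now gives $\|\operatorname{ev}\chi\|_\infty=o(1/\log d)$ with high probability. This completes the bound on $Ve_0$.

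*Exactness.* The recursion (18) holds for any fixed unit initial vector, with $\Gamma$ replaced by $\|\Psi(I)\|$. Apply it to the coordinate vectors. On $\Omega$,
$$\mathbb E'\|\Pi\|_F^2\le2p\kappa_2|\mathcal S|\,\eta^{k-1},\qquad\mathbb E'\|V\|_F^2\le d^C .$$
The first bound is smaller than every fixed negative power of $d$. With high probability, then, $I-\Pi$ is invertible and $\|V\Pi(I-\Pi)^{-1}e_0\|\le1/d$. The identity $T^\top V=I-\Pi$ shows that $T$ is injective. Finally,
$$w=w_0-V(I-\Pi)^{-1}e_0=w_0-Ve_0-V\Pi(I-\Pi)^{-1}e_0$$
satisfies $T^\top w=0$ and $\|w-w_0\|_\infty=o(1/\log d)$. □

## G COMPLETION OF THE MAIN PROOFS

*Proof of Theorem 2.3.* Suppose $\alpha<\alpha_\star(p)$. Choose $\alpha'\in(\alpha,\alpha_\star(p))$ and add independent patterns until there are $\lfloor\alpha'N\rfloor$. Proposition E.1, at load $\alpha'$ and with $\gamma=0$, stores all of them. By Proposition 2.2, the MPLE for the original patterns does not exist.

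Suppose $\alpha>\alpha_\star(p)$. Choose $\max\{\alpha_\star(p),\alpha/2\}<\alpha'<\alpha$ and $0<\delta<\alpha-\alpha'$. Apply Proposition F.3 at load $\alpha'$ twice. Batch $1$ consists of the first $\lfloor\alpha'N\rfloor$ patterns in one application and of the last $\lfloor\alpha'N\rfloor$ in the other. In each case the remaining patterns suffice for the fresh batches, and unused patterns receive weight zero.

Every pattern belongs to batch $1$ in at least one application. The sum of the two weight arrays is therefore strictly positive, and it annihilates $h(\theta)$ for every $\theta$. Proposition F.3 also gives injectivity. Proposition 2.2 completes the proof. □

*Proof of Theorem 2.4.* Adding patterns cannot increase $\gamma_n$, and the proposed limit is continuous in $\alpha$. So we may assume $n=\lfloor\alpha N\rfloor$. Let $F_p(\gamma)=\kappa$. For every $0\le\gamma'<\gamma$, Proposition E.1 gives $\gamma_n\ge\gamma'$ with high probability.

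Now fix $\gamma'>\gamma$, take $\lambda$ from Lemma B.1(c), and apply Proposition D.1. Put $w=\lambda(\operatorname{ev}\zeta)\ge0$ and $e=T_1^\sharp w$. By (12) and Lemmas C.3 and C.6,
$$|e|_i\longrightarrow|\mathbb E\lambda'+\sqrt\kappa|$$
in probability, uniformly in $i$. For a field diagram $\varphi\ne1$ of size at most $CD$, (9) bounds the $L^2$ norm of $n^{-1}\sum_\mu\operatorname{ev}(\varphi)_{\mu i}$ by $n^{-1/2}(\log d)^{CD}$. Since $w\approx_D\operatorname{ev}(\Lambda)$, hypercontractivity and the maximal bound give $n^{-1}\sum_\mu w_{\mu i}\to\mathbb E\lambda$, also uniformly in $i$.

Suppose that $J$ has margin at least $\gamma'$. Using $\kappa_1n=N/p$, we obtain
$$\langle e,J\rangle=\kappa_1\sum_{\mu,i}w_{\mu i}(T_1J)_{\mu i}\ge\frac Np\bigl(\gamma'\,\mathbb E\lambda-o(1)\bigr)\sum_i|J|_i .$$
On the other hand, Cauchy–Schwarz gives
$$\langle e,J\rangle=\frac1p\sum_i\sum_{S\ni i}\frac p{|S|}e_SJ_S\le\frac Np\bigl(|\mathbb E\lambda'+\sqrt\kappa|+o(1)\bigr)\sum_i|J|_i .$$
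The error terms do not depend on $J$, and the two bounds contradict Lemma B.1(c). Hence $\gamma_n\le\gamma'$ with high probability. □
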